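# Exact Entanglement-Assisted Capacities for Quantum Relay Chains with Announced Erasures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much pre-shared entanglement can raise the rate of quantum communication through relays. Consider a chain of $h$ finite-dimensional memoryless links without feedback, in which any two nodes share EPR pairs at a prescribed rate. We prove an upper bound that combines several cuts with weights $1,2,4,\ldots$. This bound is the capacity for erasure links with erasure probabilities at most $1/3$, when erasure locations are announced to the downstream nodes. For identical qubit links of this kind, with entanglement of rate $L$ between the end nodes only, the capacity is $1-2p+\min\{L/(2^h-1),\,p/2^{h-1}\}$. Thus an additional qubit costs three ebits across one relay, and each relay halves the largest possible gain. For identical announced erasure links and unlimited entanglement between the end nodes only, we find the capacity at every erasure probability. With at least one relay and $0<p<1/2$, it lies strictly between the decode-forward rate and the cutset bound. Without announcements, the formulas hold to within $2h$ qubits per use, regardless of the packet size.

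## I. Introduction

Quantum relays replace one long noisy link by several short ones. If nothing is shared in advance, each relay can correct the errors and re-encode, and the weakest link sets the rate. Pre-shared entanglement changes the picture. On a single qubit erasure channel with erasure probability $p\le 1/2$, it raises the quantum capacity from $1-2p$ to $1-p$, at a price of one ebit per additional qubit [6]–[9]. A relay, however, cannot run the assisted decoder when the other halves of the entangled pairs are held by the destination. It is therefore unclear how much of this gain survives relaying.

Ilin and Pereg [1] considered quantum information over the fully quantum relay channel, with rate-limited entanglement between the sender and the relay and between the sender and the destination. They studied decode-forward coding and gave an erasure example, but no converse. Pereg et al. [3] gave cutset and decode-forward bounds for a relay with a noiseless link to the destination. Pereg's assist-forward scheme [2] generates relay–destination entanglement in order to send classical messages. Recently, Ilin and Pereg [4] solved two models in which the relay observes the Pauli errors. With free two-way classical communication, Pirandola [5] showed that the capacity of an erasure chain is that of its weakest link. Classical relay channels of known capacity below the cutset bound are rare; the standard example is due to Aleksic et al. [10].

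In this work, we determine exactly how far decode-forward can be improved on erasure chains. We assume that erasure locations are known downstream, a form of the side-information assumption of Dana et al. [15]. For erasure probabilities up to $1/3$, we find the capacity for any number of relays and any rates of pairwise entanglement. For one relay and two identical qubit links, with the two resources considered in [1], the result is

$$
C_{\rm Q}=1-2p+\min\Big\{L_B,\ \frac{L_B+L_E}{3},\ \frac p2\Big\},\qquad p\le\frac13 . \tag{1}
$$

Here $L_B$ and $L_E$ are the rates of the entanglement that Alice shares with Bob and with the relay. The cutset bound is $1-2p+\min\{L_B,p\}$. For identical links and unlimited entanglement between the end nodes only, we also treat all $p>1/3$. We know of no earlier determination of these capacities.

The main tool is a data-processing inequality. For $n$ uses of a qubit erasure channel with $p\le1/3$ and any reference $G$,

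$$
I(G;B^n)\le \tfrac12 I(G;A^n)+n(1-2p). \tag{2}
$$

We prove a version of (2) for every channel, and a matching code in which the relays correct only part of the errors.

Several ingredients have precedents. Inequality (2) bounds a quantum analogue of the $F_I$-curve, studied for classical erasure channels by Polyanskiy and Wu [11]. Its general form involves a functional of Devetak–Shor type [12], with a quantum auxiliary system, and we single-letterize it by the telescoping method studied in [13]. Our treatment of $p>1/3$ uses subset-entropy arguments like those of Grassl, Huber and Winter [9]. The codes combine random CSS codes [18], random re-encoding as in network coding [19], and extraction of EPR pairs from stabilizer states [14].

Sections II and III give the notation and the model, and Section IV states the results. Sections V and VI contain an interpretation and examples, and Section VII concludes. The proofs are in Appendices A–D.

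## II. Preliminaries and Notation

All systems are finite-dimensional, and logarithms are to base 2. We write $H(X|Y)$, $I(X;Y)$ and $I(X\rangle Y)=-H(X|Y)$ for conditional entropy, mutual information and coherent information. We use strong subadditivity, data processing, weak monotonicity
$$H(X|Y)+H(X|Z)\ge0,$$
and the Alicki–Fannes–Winter continuity bound [16].

Let $\mathcal N_{A\to B}$ be a channel with Stinespring environment $J$. Define

$$
\kappa(\mathcal N)=\tfrac12\max_{\rho_{GA}}I(G;B),\qquad
\lambda(\mathcal N)=\tfrac12\sup_{\rho_{WA}}\big[H(B)+H(B|W)-2H(J|W)\big], \tag{3}
$$

where $W$ is a quantum system of any finite dimension. We rely on two point-to-point coding theorems.

- **(C1)** The unassisted quantum capacity of a channel is at least $I(G\rangle B)$, for any pure input state on $GA$ [17].
- **(C2)** The quantum capacity with unlimited entanglement is $\kappa(\mathcal N)$. Moreover, $I(G;B^n)\le 2n\kappa(\mathcal N)$ for every input to $\mathcal N^{\otimes n}$ [7], [16].

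The erasure channel $\mathcal E_{p,w}$ takes a packet of $w$ qubits. It replaces the packet by an orthogonal erasure symbol with probability $p$, and otherwise delivers it intact. For this channel, the bracket in (3) equals
$$(1-p)H(A)+(1-3p)H(A|W),$$
since the entropies of the erasure flag cancel. Hence

$$
\kappa(\mathcal E_{p,w})=(1-p)w,\qquad \lambda(\mathcal E_{p,w})=(1-2p)w\quad\text{for }p\le\tfrac13 . \tag{4}
$$

In this range, $\lambda$ is the unassisted quantum capacity [6].

## III. Coding Scheme

A chain has nodes $0,\ldots,h$, where node $0$ is Alice and node $h$ is Bob. Link $i$ is a memoryless channel $\mathcal N_i:A_i\to B_i$ from node $i-1$ to node $i$. For $h=2$, this is the relay channel of [1] with orthogonal links. There is no feedback and no free classical communication.

Fix entanglement rates $L_{jk}\in[0,\infty]$ for $j<k$. A code of length $n$ and rate $Q$ consists of:

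- at most $nL_{jk}$ EPR pairs shared by nodes $j$ and $k$, all of which may be consumed ($L_{jk}=\infty$ allows any finite number);
- an encoder at Alice, acting on her EPR halves and a message system $M$ of $\lfloor nQ\rfloor$ qubits;
- a strictly causal sequence of channels at each relay, with arbitrary finite memory;
- a decoder at Bob, with output $\hat M$.

The error is the largest value of $\frac12\|\Psi_{RM}-\rho_{R\hat M}\|_1$ over pure input states $\Psi_{RM}$. The capacity $C_{\rm Q}$ is the supremum of rates for which the error can be made to vanish as $n\to\infty$.

An erasure link $i$ is *announced* if its erasure locations are given to all nodes $i,\ldots,h$. Upstream nodes learn nothing. For $h=2$, this means only that Bob's output includes the erasure flag of the first link.

## IV. Main Results

### A. Multi-Cut Upper Bound

Write $\kappa_i=\kappa(\mathcal N_i)$ and $\lambda_i=\lambda(\mathcal N_i)$. For $m<i$, let

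$$
L(m,i)=\sum_{m\le j<i\le k}L_{jk}.
$$

This is the rate of the pairs that start at node $m$ or later and span link $i$.

A *cut sequence* is a list $\mathbf i=(i_0,\ldots,i_s)$ with $0\le i_0<\cdots<i_s\le h$ and $i_s\ge1$. Define

$$
\Sigma(\mathbf i)=\sum_{a=1}^{s}2^{a-1}\big[\lambda_{i_a}+L(i_{a-1},i_a)\big],\qquad
\mathsf Q(\mathbf i)=
\begin{cases}
\Sigma(\mathbf i)/(2^s-1), & i_0=0,\\[2pt]
\big(\kappa_{i_0}+\Sigma(\mathbf i)\big)/2^s, & i_0\ge1 .
\end{cases} \tag{5}
$$

Let $\mathsf Q_{\rm MC}$ be the minimum of $\mathsf Q(\mathbf i)$ over all cut sequences.

**Theorem 1.** For arbitrary links and entanglement rates, $C_{\rm Q}\le\mathsf Q_{\rm MC}$. This also holds when erasure links are announced.

The proof is given in Appendix B.

### B. Rate-Limited Entanglement Assistance

**Theorem 2.** Let $\mathcal N_i=\mathcal E_{p_i,w_i}$ be announced erasure links with $p_i\le1/3$. Then, for arbitrary entanglement rates,
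$$
C_{\rm Q}=\mathsf Q_{\rm MC},
$$
where $\kappa_i=(1-p_i)w_i$ and $\lambda_i=(1-2p_i)w_i$.

The proof is given in Appendix C.

*Remark 1.* For these links, the sequences $(i)$ and $(0,i)$ give the cutset bound $\min_i\min\{\kappa_i,\lambda_i+L(0,i)\}$. Longer sequences give further constraints.

*Remark 2.* Suppose that the links are identical, $L_{0h}=L$, and no other entanglement is shared. Every sequence with $i_0=0$ gives $\lambda+L/(2^s-1)$, and every other sequence gives $\lambda+(\kappa-\lambda)/2^s$. Hence

$$
C_{\rm Q}=(1-2p)w+\min\Big\{\frac{L}{2^h-1},\ \frac{pw}{2^{h-1}}\Big\},\qquad p\le\frac13 . \tag{6}
$$

Each qubit beyond the unassisted capacity costs exactly $2^h-1$ ebits, until the gain saturates.

*Remark 3.* Without entanglement, Theorem 2 returns the rate $\min_i\lambda_i$ stated in [1, Remark 3]. The assisted formulas of [1] give no positive rate on orthogonal links. In the notation of [1], $B$ is then obtained from $D$ by a channel. By data processing, the bound in [1, Theorem 4] is zero, and the first and third conditions of [1, Proposition 1] add up to $Q<0$. We therefore compare with the decode-forward strategy itself, and use none of those results.

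### C. Unlimited End-to-End Entanglement

Consider identical links $\mathcal E_{p,w}$ with $0\le p<1$. The relays can decode and forward qubits. Alternatively, Alice can teleport, and the relays can decode and forward her classical bits. The better of these two decode-forward rates is
$$
Q_{\rm dec}=\max\Big\{1-2p,\ \frac{1-p}{2}\Big\}\,w .
$$
Define
$$
\theta=\begin{cases}
1/2, & p\le 1/3,\\
(1-2p)/(1-p), & 1/3\le p\le 1/2,\\
0, & p\ge 1/2 .
\end{cases}
$$

**Theorem 3.** Consider $h\ge2$ identical announced links $\mathcal E_{p,w}$, with $L_{0h}=\infty$ and all other entanglement rates zero. Then

$$
C_{\rm Q}=Q_{\rm dec}+\theta^{\,h-1}\big[(1-p)w-Q_{\rm dec}\big]. \tag{7}
$$

Adding an independent direct link $\mathcal M$ from Alice to Bob, of any kind, increases the capacity by exactly $\kappa(\mathcal M)$.

Thus each relay multiplies the advantage over decode-forward by $\theta$. For $0<p<1/2$, the chain's capacity is strictly between $Q_{\rm dec}$ and the cutset bound $(1-p)w$. For $p\ge1/2$, teleportation with classical decode-forward is optimal.

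### D. Unannounced Erasures

**Proposition 4.** If each node learns only the erasure locations of its own incoming link, the capacities in Theorems 2 and 3 decrease by at most $2h$ qubits per use.

For fixed $h$, the formulas therefore hold to leading order in the packet size without any side information. Theorem 3 and Proposition 4 are proved in Appendix D.

## V. Interpretation

Suppose that a node encodes $nx$ qubits into $nw$ qubits, with $\lambda<x\le w$, so that it operates above the quantum capacity. The erasures introduce $2pnw$ unknown error bits, and the syndrome reveals $n(w-x)$ of them. The remaining $n(x-\lambda)$ bits act on the logical qubits.

For a random code, these bits pair up into bit and phase errors on about $n(x-\lambda)/2$ logical qubits. The next node knows which subsystem is damaged. It discards that subsystem and keeps $n(x+\lambda)/2$ clean qubits. The excess over $\lambda$ has been halved.

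Alice never learns which subsystem survived. This is harmless if part of her input consists of EPR halves whose partners wait downstream, because those partners compensate for the discarded qubits. Iterating $x\mapsto(x+\lambda)/2$ produces the binary weights in (5). Inequality (2) shows that no relay operation, linear or otherwise, does better.

For $1/3<p<1/2$, classical bits are more economical than qubits. The optimal code then protects the computational basis completely. More qubits are damaged, but each remains useful as a classical bit.

## VI. Examples

### A. Three-Terminal Erasure Relay Channel

Take $h=2$ and announced erasure links with $p_1,p_2\le1/3$. Write $L_E=L_{01}$, $L_B=L_{02}$ and $L_D=L_{12}$. There are six cut sequences, and Theorem 2 gives

$$
\begin{aligned}
C_{\rm Q}=\min\Big\{&\kappa_1,\quad \kappa_2,\quad \lambda_1+L_B+L_E,\quad \lambda_2+L_B+L_D,\\
&\frac{\kappa_1+\lambda_2+L_D}{2},\quad \frac{\lambda_1+2\lambda_2+L_B+L_E+2L_D}{3}\Big\}.
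\end{aligned}
$$

For identical qubit links and $L_D=0$, this is (1). At $p=1/3$ with unlimited Alice–Bob entanglement only, decode-forward gives $1/3$, the cutset bound is $2/3$, and the capacity is $1/2$. Adding Alice–relay entanglement leaves this capacity unchanged. Adding relay–Bob entanglement at rate $1/3$ raises it to the cutset bound.

### B. Dephasing Links

Theorem 1 improves on the cutset bound beyond erasure channels. Consider the qubit channel with phase-flip probability $0<\epsilon<1/2$. Let $h_2$ be the binary entropy and $\epsilon'=2\epsilon(1-\epsilon)$. Then $\kappa=1-h_2(\epsilon)/2$.

Let $Z$ be the result of measuring $B$ in the computational basis. The environment state can be prepared from $Z$, so we may prepare two copies $J,J'$. Then
$$
H(B|W)-2H(J|W)\le H(Z|W)-H(JJ'|W)\le H(Z)-H(JJ')\le1-h_2(\epsilon').
$$
The middle step is data processing. The last step holds because $H(Z)-H(JJ')$ is a coherent information of the dephasing channel with parameter $\epsilon'$, whose capacity is $1-h_2(\epsilon')$ [12].

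Hence $\lambda\le1-h_2(\epsilon')/2$. For two such links with $L_{12}=0$, the sequence $(1,2)$ gives
$$
C_{\rm Q}\le1-\tfrac14\big[h_2(\epsilon)+h_2(\epsilon')\big]<\kappa ,
$$
however much entanglement Alice shares with the other nodes. We do not claim that this bound is tight.

## VII. Summary and Discussion

For announced erasure chains with $p_i\le1/3$, the capacity under any pairwise entanglement topology is a minimum over sequences of cuts. Decode-forward can be improved, but on identical links the gain from end-to-end entanglement decays exponentially with the number of relays, and its price grows exponentially.

We have not determined the general rate-limited trade-off for $p>1/3$, or the exact capacity for small packets without announcements. It would also be interesting to evaluate $\lambda$ for pure-loss bosonic channels, and to decide whether the factor $1/2$ is attained there.

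## Appendix A. Analytic Tools: Two Information Inequalities

This appendix concerns a single link, and subscripts denote time.

**Lemma 5.** For every channel $\mathcal N$ and every state $\rho_{GA^n}$, the output of $\mathcal N^{\otimes n}$ satisfies
$$
I(G;B^n)\le\tfrac12I(G;A^n)+n\lambda(\mathcal N).
$$

*Proof.* Let $W$ purify $\rho_{GA^n}$, so that the output on $GWB^nJ^n$ is pure. We have $I(G;A^n)=I(G;B^nJ^n)$. Purity gives
$$H(G)=H(B^nJ^nW),\qquad H(GB^n)=H(J^nW),\qquad H(GB^nJ^n)=H(W).$$
Substituting,

$$
2I(G;B^n)-I(G;A^n)=H(B^n)+H(B^n|W)-2H(J^n|W)-I(W;J^n|B^n). \tag{8}
$$

The conditional mutual information is nonnegative, so we may drop it.

Set $W_\ell=WJ_1\cdots J_{\ell-1}B_{\ell+1}\cdots B_n$. Telescoping gives
$$
H(B^n|W)-H(J^n|W)=\sum_\ell\big[H(B_\ell|W_\ell)-H(J_\ell|W_\ell)\big].
$$
The chain rule and strong subadditivity give
$$H(J^n|W)\ge\sum_\ell H(J_\ell|W_\ell),\qquad H(B^n)\le\sum_\ell H(B_\ell).$$
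Thus (8) is at most
$$\sum_\ell\big[H(B_\ell)+H(B_\ell|W_\ell)-2H(J_\ell|W_\ell)\big].$$
Each term is evaluated on the output of one channel use with some input state on $W_\ell A_\ell$. It is therefore at most $2\lambda(\mathcal N)$. ∎

**Lemma 6.** Let $1/3\le p\le1/2$, $t=1-p$ and $\theta=(1-2p)/t$. Let $\rho_{GV}$ be any state, let $A^n$ be obtained from $V$ by any channel, and let $B^n$ be the output of $\mathcal E_{p,w}^{\otimes n}$. Then

$$
I(G;B^n)\le\theta I(G;V)+(1-2\theta)H(V)+\theta\,tnw .
$$

*Proof.* Dilate the channel on $V$ to an isometry $V\to A^nK$. Let $S_\sigma$ contain each packet of $A^n$ independently with probability $\sigma$. Entropies involving $S_\sigma$ denote averages over this choice.

For any system $C$ disjoint from $A^n$, the function $\sigma\mapsto H(S_\sigma|C)$ is concave. Indeed, its second derivative is $-\sum_{\ell\ne\ell'}I(A_\ell;A_{\ell'}|CS')\le0$, where $S'$ is a $\sigma$-random subset of the other packets. Since $t=(1-\theta)p+\theta$,

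$$
H(S_t|C)\ge(1-\theta)H(S_p|C)+\theta H(A^n|C). \tag{9}
$$

Take $S_p$ to be the complement of $S_t$, and abbreviate
$$
f=H(S_t),\quad v=H(V),\quad \iota=I(G;V),\quad \mu=H(K|S_tG),\quad \nu=H(K|S_t).
$$
Then
$$I(G;B^n)=f-H(S_t|G),\qquad H(A^nK|G)=v-\iota,\qquad \mu\le\nu .$$
Put $\Xi=\theta f+(1-2\theta)v+\theta\iota$. We prove two bounds, whose error terms have opposite signs.

First, weak monotonicity gives $H(S_pK|G)\ge-H(S_pK|S_t)=f-v$. Apply (9) with $C=KG$, and add $H(K|G)$ to both sides:
$$
H(S_t|G)+\mu=H(S_tK|G)\ge(1-\theta)(f-v)+\theta(v-\iota).
$$
Hence

$$
I(G;B^n)\le\Xi+\mu. \tag{10}
$$

Second, weak monotonicity gives $H(S_p|G)\ge-H(S_p|S_tK)=f+\nu-v$. Strong subadditivity gives
$$H(A^n|G)=v-\iota-H(K|A^nG)\ge v-\iota-\mu.$$
Applying (9) with $C=G$,

$$
I(G;B^n)\le\Xi-(1-\theta)\nu+\theta\mu\le\Xi-(1-2\theta)\mu. \tag{11}
$$

Since $0\le\theta\le1/2$, one of (10) and (11) gives $I(G;B^n)\le\Xi$, whatever the sign of $\mu$. Finally, $f\le tnw$. ∎

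## Appendix B. Proof of Theorem 1

Fix $Q$ and a sequence of codes with vanishing error. Let $M$ be maximally entangled with $R$. Since there is no feedback, we may let the nodes act in order, each applying a single channel to all its inputs.

Let $T^i$ collect the announced erasure patterns of links $1,\ldots,i$. Let $G_i$ consist of $R$ and the downstream halves of all pairs $(j,k)$ with $j<i\le k$. When link $i$ acts, $G_i$ is untouched, maximally mixed, and independent of $T^i$. Put
$$\hat A_i=A_i^nT^{i-1},\qquad \hat B_i=B_i^nT^i,$$
and define
$$
x_i=\frac{I(G_i;\hat A_i)}{2n},\qquad y_i=\frac{I(G_i;\hat B_i)}{2n}.
$$
Also set $G_0=R$ and $\hat B_0=M$, so that $y_0\le Q$.

*Across a link.* Condition on $T^{i-1}$, and note that the erasure pattern of link $i$ can be read from $B_i^n$. Lemma 5 and (C2) give

$$
y_i\le\tfrac12(x_i+\lambda_i),\qquad y_i\le\kappa_i . \tag{12}
$$

*Between two links.* Fix $0\le m<i$, and consider the state just before node $m$ acts. Split $G_m=G'G''$, where $G''$ contains the halves held by nodes $m,\ldots,i-1$. Let $P$ and $P'$ be the downstream and upstream halves of the pairs counted in $L(m,i)$. Then $G_i=G'P$, and $PP'$ is independent of $G_m\hat B_m$.

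The system $\hat A_i$ is obtained from $\hat B_mG''P'$ by a channel. Pairs with both ends among nodes $m,\ldots,i-1$ can be created within that channel. Hence
$$
I(G_i;\hat A_i)\le I(G';\hat B_mG'')+I(P;P').
$$
Since $G'$ and $G''$ are independent,
$$I(G';\hat B_mG'')=I(G';\hat B_m|G'')\le I(G_m;\hat B_m).$$
Therefore

$$
x_i\le y_m+L(m,i). \tag{13}
$$

*At the destination.* The system $\hat M$ is obtained by a channel from $\hat B_i$ and the EPR halves in $G_i$. The same argument gives $I(R;\hat M)\le I(G_i;\hat B_i)$. By continuity, $I(R;\hat M)\ge2nQ-o(n)$. Thus $y_i\ge Q-o(1)$ for every $i\ge1$.

Along a cut sequence, (12) and (13) give
$$2y_{i_a}\le y_{i_{a-1}}+\lambda_{i_a}+L(i_{a-1},i_a).$$
Multiplying by $2^{a-1}$ and summing over $a$,
$$
2^sQ-o(1)\le2^sy_{i_s}\le y_{i_0}+\Sigma(\mathbf i).
$$
Use $y_0\le Q$ if $i_0=0$, and $y_{i_0}\le\kappa_{i_0}$ otherwise. This gives $Q\le\mathsf Q(\mathbf i)$. ∎

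## Appendix C. Proof of Theorem 2

The converse follows from Theorem 1 and (4). We prove achievability.

### A. Linear Descriptions

Let $S$ and $G$ be qubit registers in a state $\rho$. A *description* of $S$ relative to $G$ is a pair of subspaces $\mathcal U,\mathcal V\subseteq\mathbb F_2^G$ with the following properties:

- for each $a\in\mathcal U$, there is $u$ such that $(X^u_S\otimes X^a_G)\rho=\rho$;
- for each $b\in\mathcal V$, there is $v$ such that $(Z^v_S\otimes Z^b_G)\rho=\rho$.

A *CNOT circuit* is a unitary $|z\rangle\mapsto|gz\rangle$ with $g$ invertible over $\mathbb F_2$. It maps $X^u$ to $X^{gu}$ and $Z^v$ to $Z^{g^{-\mathsf T}v}$.

**Lemma 7.** Suppose that the dot product has rank $d$ on $\mathcal U\times\mathcal V$. Choose $a_j\in\mathcal U$ and $b_j\in\mathcal V$, for $1\le j\le d$, with $a_j\cdot b_l=\delta_{jl}$. A CNOT circuit on $S$ produces $d$ qubits such that $X_j\otimes X^{a_j}$ and $Z_j\otimes Z^{b_j}$ stabilize the state. After a further CNOT circuit on $G$, these qubits form $d$ EPR pairs with qubits of $G$.

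*Proof.* Let $u_j,v_j$ be the corresponding vectors on $S$. Pauli operators that stabilize the same state commute, so $u_j\cdot v_l=\delta_{jl}$. Complete the $u_j$ to a basis using vectors orthogonal to all $v_l$. The change to this basis maps $X^{u_j}$ to $X_j$ and $Z^{v_j}$ to $Z_j$. The same construction applies on $G$. ∎

**Lemma 8.** Let $\beta$ be a bilinear form of rank $r$ on $\mathcal U\times\mathcal V$. Let $\mathcal U',\mathcal V'$ be independent, uniformly random subspaces of dimensions $d_1,d_2$. Except with probability $4\cdot2^{-\tau}$, the rank of $\beta$ on $\mathcal U'\times\mathcal V'$ is at least $\min\{r,d_1,d_2\}-2\tau$.

*Proof.* For a fixed subspace $\mathcal X\subseteq\mathcal U$ of codimension $r$, counting nonzero vectors gives $\mathbb E|\mathcal U'\cap\mathcal X|\le1+2^{d_1-r}$. By Markov's inequality,

$$
\Pr\big[\dim(\mathcal U'\cap\mathcal X)>(d_1-r)^++\tau\big]\le2^{1-\tau}. \tag{14}
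$$

Take $\mathcal X$ to be the left kernel of $\beta$. Outside this event, the rank on $\mathcal U'\times\mathcal V$ is at least $\min\{r,d_1\}-\tau$. Repeat the argument on the right. ∎

### B. Coding Over One Link

For a link $\mathcal E_{p,w}$, define
$$
F(x)=\min\Big\{x,\ \frac{x+(1-2p)w}{2},\ (1-p)w\Big\}.
$$

**Lemma 9.** Suppose that the sender's system has a description $(\mathcal U,\mathcal V)$ on which the dot product has rank $nx$. With $n$ channel uses and common randomness, the receiver can obtain a system with a description $\mathcal U^*\subseteq\mathcal U$, $\mathcal V^*\subseteq\mathcal V$. This description is determined by the sender's description, the randomness and the erasure pattern. For each fixed bilinear form $\beta$, with probability $1-o(1)$,

$$
\operatorname{rank}\beta|_{\mathcal U^*\times\mathcal V^*}\ge\min\big\{\operatorname{rank}\beta|_{\mathcal U\times\mathcal V},\ nF(x)\big\}-O(n^{2/3}).
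$$

The error terms depend only on $p$ and $w$.

*Proof.* Put $N=nw$, $\tau=n^{2/3}$ and $d_0=\min\{nx,N\}$.

*Selection.* The sender passes to independent random subspaces of $\mathcal U$ and $\mathcal V$ of dimension $d_0$. By Lemma 8, with probability $1-o(1)$, the dot product on them has rank $d\ge d_0-2\tau$. She extracts $d$ qubits by Lemma 7.

This last step lowers each dimension by at most $2\tau$. Thus $\beta$ retains rank at least $\min\{\operatorname{rank}\beta,d_0\}-6\tau$, with probability $1-o(1)$. Identify both resulting spaces with $\mathbb F_2^d$, using the bases $a_j$ and $b_j$.

*Encoding.* She appends $N_0=\lceil(N-d)/2\rceil$ qubits in state $|0\rangle$ and $N_+=\lfloor(N-d)/2\rfloor$ qubits in state $|+\rangle$. She applies the CNOT circuit of a uniformly random $g\in GL_N(\mathbb F_2)$ and transmits.

*Reception.* Fix the erased set, consisting of $e$ qubits. With probability $1-o(1)$, we have $e\le pN+\tau$. Let $\mathcal Y$ be the space of vectors that vanish on the erased set, and put
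$$\mathcal K=g^{-1}\mathcal Y,\qquad \mathcal K'=g^{\mathsf T}\mathcal Y.$$
The stabilizers that avoid the erased qubits give the receiver the description
$$
\begin{aligned}
\mathcal U^*&=\{u:(u,0,z)\in\mathcal K\text{ for some }z\in\mathbb F_2^{N_+}\},\\
\mathcal V^*&=\{v:(v,z,0)\in\mathcal K'\text{ for some }z\in\mathbb F_2^{N_0}\}.
\end{aligned}
$$

*Analysis.* The pair $(\mathcal K,\mathcal K'^\perp)$ is a uniformly random pair of complementary subspaces of dimensions $N-e$ and $e$. Two independent uniform subspaces of these dimensions are complementary with probability at least $\prod_{j\ge1}(1-2^{-j})>1/4$. We may therefore treat $\mathcal K$ and $\mathcal K'$ as independent and uniform, at the cost of a factor of 4 in failure probabilities.

The vectors of the form $(u,0,z)$ in $\mathcal K$ form a space of dimension at least $d+N_+-e$. By (14), those with $u=0$ form a space of dimension at most $(N_+-e)^++\tau$, with probability $1-o(1)$. Hence
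$$
\dim\mathcal U^*\ge\min\{d,\ d+N_+-e\}-\tau\ge nF(x)-O(\tau).
$$
The same bound holds for $\mathcal V^*$.

Under the independent law, $\mathcal U^*$ and $\mathcal V^*$ are independent, and each has a $GL_d(\mathbb F_2)$-invariant distribution. Given their dimensions, they are therefore independent and uniform. Lemma 8, together with $d_0\ge nF(x)$, completes the proof. ∎

### C. Coding Over the Chain

Fix $0<Q\le\mathsf Q_{\rm MC}$. We may replace each infinite $L_{jk}$ by $2^hQ$, which preserves this inequality. For now, give the nodes a common random seed. Let $M$ be maximally entangled with $R$, and define $G_i$ as in Appendix B.

For $1\le\ell\le h+1$, let $\beta_\ell$ be the dot product restricted to the coordinates of $R$ and of the reference halves held by nodes $k\ge\ell$. On $G_i$, the full dot product is $\beta_i$, whereas $\beta_{h+1}$ involves $R$ alone.

Alice starts with the message and her EPR halves. Relative to $G_1$, their description consists of the full spaces. Each link is used as in Lemma 9. On reception, node $i$ does two things.

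1. It adds its halves of the pairs $(j,i)$ to its system. This projects the description onto the remaining reference coordinates, and preserves the rank of $\beta_\ell$ for every $\ell>i$.
2. It adds its halves of the pairs $(i,k)$. This takes the direct sum of the description with full spaces on the new reference coordinates.

Each node can compute its description from the seed and the announced erasures.

Let $F_i$ be the function $F$ of link $i$. It is nondecreasing and 1-Lipschitz. By Lemma 9 and induction, with probability $1-o(1)$, the rank of $\beta_\ell$ before link $i$ is at least $nr_i(\ell)-o(n)$ for all $\ell\ge i$, where
$$
\begin{aligned}
r_1(\ell)&=Q+\sum_{k\ge\ell}L_{0k},\\
r_{i+1}(\ell)&=\min\big\{r_i(\ell),\,F_i(r_i(i))\big\}+\sum_{k\ge\ell}L_{ik}\qquad(\ell>i).
\end{aligned}
$$
Here $i=h+1$ refers to Bob's final system.

Put $\bar y_0=Q$, $\bar x_i=r_i(i)$ and $\bar y_i=F_i(\bar x_i)$. Unrolling the recursion gives

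$$
\bar x_i=\min_{0\le m<i}\{\bar y_m+L(m,i)\},\qquad r_{h+1}(h+1)=\min_{0\le i\le h}\bar y_i . \tag{15}
$$

*We claim that $\bar y_i\ge Q$ for all $i$.* Otherwise, let $i$ be the first index with $\bar y_i<Q$. Then $\bar x_i\ge Q$, so $\bar y_i\ne\bar x_i$. Hence $\bar y_i$ equals $\kappa_i$ or $(\bar x_i+\lambda_i)/2$.

In the second case, let $m$ be the smallest minimizer in the expression for $\bar x_i$. If $m\ge1$, then $\bar y_m\ne\bar x_m$. Indeed, equality would give $\bar y_m=\bar y_{m'}+L(m',m)$ for some $m'<m$. Since $L(m',i)\le L(m',m)+L(m,i)$, the index $m'$ would be a smaller minimizer.

Repeat this step from $m$, until reaching either $0$ or an index with $\bar y_m=\kappa_m$. The indices visited form a cut sequence ending at $i$, with
$$2^s\bar y_i=\bar y_{i_0}+\Sigma(\mathbf i).$$
Here $\bar y_{i_0}$ is $Q$ if $i_0=0$, and $\kappa_{i_0}$ otherwise. Since $\bar y_i<Q$, we obtain $\mathsf Q(\mathbf i)<Q$, a contradiction.

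By (15) and Lemma 7, Bob therefore holds $nQ-o(n)$ EPR pairs with a subsystem of $R$, with probability $1-o(1)$. On this event, his coherent information with $R$ is at least $nQ-o(n)$, since only $o(n)$ qubits of $R$ remain. Otherwise it is at least $-nQ$.

Bob knows the seed and the erasures, so the overall coherent information is the average over them. Fix a seed for which it is at least $nQ-o(n)$.

One block of this protocol, with fresh EPR pairs, defines a point-to-point channel from Alice to Bob. Repeating it gives independent uses of that channel. By (C1), an outer code achieves $Q-o(1)$ qubits per use of the chain. To ensure strict causality, each relay transmits a block only after receiving all of it. The resulting delay of $h-1$ blocks is negligible as the number of blocks grows. ∎

## Appendix D. Proofs of Theorem 3 and Proposition 4

### A. Converse for Theorem 3

Use the notation of Appendix B, and put $t=1-p$. All the references $G_i$ with $i\ge1$ are now the same system $G$. We have $y_1\le tw$, and we claim that

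$$
y_{i+1}-Q_{\rm dec}\le\theta\,(y_i-Q_{\rm dec}),\qquad 1\le i<h. \tag{16}
$$

For $p\le1/3$, this follows from (12) and (13).

For $p>1/3$, condition on $T^i$, and let $V$ consist of the unerased packets of link $i$. Relay $i$ holds no shared entanglement, so its transmission is obtained from $V$ by a channel. Averaging over $T^i$,
$$\mathbb E\,I(G;V)=2ny_i,\qquad \mathbb E\,H(V)\le tnw .$$

If $p\le1/2$, Lemma 6 gives $2y_{i+1}\le2\theta y_i+(1-\theta)tw$. This is (16), with $Q_{\rm dec}=tw/2$.

If $p>1/2$, the next link is a degraded version of $\mathcal E_{1/2,w}$. Lemma 6 at erasure probability $1/2$ then gives $2ny_{i+1}\le\mathbb E\,H(V)\le tnw$. This is (16) with $\theta=0$.

Iterating (16) and using $Q\le y_h+o(1)$ proves the upper bound in (7).

With a direct link whose output is $B_0^n$, the bound on $y_h$ is unchanged. The chain rule and (C2) give
$$
\begin{aligned}
2nQ-o(n)&\le I(G;\hat B_hB_0^n)\\
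&\le I(G;\hat B_h)+I(G\hat B_h;B_0^n)\le2ny_h+2n\kappa(\mathcal M).
\end{aligned}
$$
Using the direct link separately achieves the additional rate $\kappa(\mathcal M)$.

### B. Achievability for Theorem 3

For $p\le1/3$, apply Theorem 2. For $p\ge1/2$, send $tw$ classical bits per use by decode-forward, and teleport $tw/2$ qubits.

Let $1/3<p<1/2$. Choose $p<p'<1/2$, and put $t'=1-p'$ and $\theta'=1-p'/t'$. We ignore rounding, which affects $O(1)$ qubits. Let $\Phi$ denote an EPR pair, and let
$$\bar\Phi=\tfrac12\big(|00\rangle\langle00|+|11\rangle\langle11|\big).$$

Alice sends $nw$ qubits, maximally entangled with $R$, without encoding. We show that, with probability $1-o(1)$, node $i$ shares the state $\Phi^{\otimes q_i}\otimes\bar\Phi^{\otimes c_i}$ with part of $R$. This holds up to a CNOT circuit on $R$ determined by the announced erasures, with
$$
q_i=(\theta')^{i-1}t'nw,\qquad c_i=t'nw-q_i .
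$$

Node 1 simply keeps $t'nw$ unerased qubits. For the induction step, node $i$ encodes its two registers separately, each by an isometry $|z\rangle\mapsto|\Gamma z\rangle$. Here $\Gamma$ generates a binary linear code of rate $t'$. The two codewords occupy $(q_i+c_i)/t'=nw$ qubits in total.

Since $t'<t$, we can choose the codes so that the unerased rows of each $\Gamma$ have full column rank with probability $1-o(1)$. A random generator matrix has this property. With probability $1-o(1)$, at most a fraction $p'$ of each codeword is erased.

The next node recovers $|z\rangle$ by a CNOT circuit. The environment retains $\Gamma_ez$, where $\Gamma_e$ consists of the erased rows. The resulting dephasing leaves $\bar\Phi^{\otimes c_i}$ unchanged.

On $\Phi^{\otimes q_i}$, apply the same change of basis on both sides so that the first $\operatorname{rank}\Gamma_e$ coordinates span the rows of $\Gamma_e$. Exactly these pairs turn into $\bar\Phi$, and there are at most $p'q_i/t'$ of them. The node dephases further pairs, if needed, so that $\theta'q_i$ copies of $\Phi$ remain. This completes the induction.

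The induced block channel from Alice to Bob therefore has mutual information at least
$$
(1-o(1))(2q_h+c_h)=(1-o(1))\,t'nw\big[1+(\theta')^{h-1}\big].
$$
Apply (C2) to this channel, with the block delay of Appendix C. Letting $n\to\infty$ and then $p'\to p$ gives the rate $\frac12tw(1+\theta^{h-1})$, which is (7). ∎

### C. Proof of Proposition 4

Removing announcements cannot increase the capacity. The scheme for $p\ge1/2$ does not use them. If some $w_i\le2h$, the chain itself carries at most $2h$ qubits per use, and the claim is immediate.

Otherwise, reserve $2h$ qubits of every packet for classical communication. Since $p_i<1/2$, they carry more than $h$ bits per use. This suffices to forward all upstream erasure patterns together with each block, with vanishing error. By continuity, these errors change the coherent or mutual information of a block by $o(n)$.

The remaining qubits thus support our schemes with packet sizes $w_i-2h$. Apart from its entanglement terms, each $\mathsf Q(\mathbf i)$ is a convex combination of the $\kappa_i$ and $\lambda_i$, so it decreases by at most $2h$. Formula (7) is linear in $w$ with slope at most 1, so the same holds there. A direct link is used separately and is unaffected. ∎

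## References

[1] Y. Ilin and U. Pereg, "Quantum information transmission over quantum relay channels," arXiv:2507.06770, 2025.

[2] U. Pereg, "Quantum relay channels," *IEEE Trans. Inf. Theory*, vol. 71, no. 11, 2025.

[3] U. Pereg, C. Deppe, and H. Boche, "Quantum broadcast channels with cooperating decoders: An information-theoretic perspective on quantum repeaters," *J. Math. Phys.*, vol. 62, 2021.

[4] Y. Ilin and U. Pereg, "Quantum teleportation over a noisy relay channel," arXiv:2609.23459, 2026.

[5] S. Pirandola, "End-to-end capacities of a quantum communication network," *Commun. Phys.*, vol. 2, 51, 2019.

[6] C. H. Bennett, D. P. DiVincenzo, and J. A. Smolin, "Capacities of quantum erasure channels," *Phys. Rev. Lett.*, vol. 78, 3217, 1997.

[7] C. H. Bennett, P. W. Shor, J. A. Smolin, and A. V. Thapliyal, "Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem," *IEEE Trans. Inf. Theory*, vol. 48, no. 10, 2002.

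[8] I. Devetak, A. W. Harrow, and A. Winter, "A family of quantum protocols," *Phys. Rev. Lett.*, vol. 93, 230504, 2004.

[9] M. Grassl, F. Huber, and A. Winter, "Entropic proofs of Singleton bounds for quantum error-correcting codes," *IEEE Trans. Inf. Theory*, vol. 68, no. 6, 2022.

[10] M. Aleksic, P. Razaghi, and W. Yu, "Capacity of a class of modulo-sum relay channels," *IEEE Trans. Inf. Theory*, vol. 55, no. 3, 2009.

[11] Y. Polyanskiy and Y. Wu, "Strong data-processing inequalities for channels and Bayesian networks," arXiv:1508.06025, 2015.

[12] I. Devetak and P. W. Shor, "The capacity of a quantum channel for simultaneous transmission of classical and quantum information," *Commun. Math. Phys.*, vol. 256, 2005.

[13] A. Cross, K. Li, and G. Smith, "Uniform additivity in classical and quantum information," *Phys. Rev. Lett.*, vol. 118, 040501, 2017.

[14] S. Bravyi, D. Fattal, and D. Gottesman, "GHZ extraction yield for multipartite stabilizer states," *J. Math. Phys.*, vol. 47, 062106, 2006.

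[15] A. F. Dana, R. Gowaikar, R. Palanki, B. Hassibi, and M. Effros, "Capacity of wireless erasure networks," *IEEE Trans. Inf. Theory*, vol. 52, no. 3, 2006.

[16] M. M. Wilde, *Quantum Information Theory*, 2nd ed. Cambridge University Press, 2017.

[17] I. Devetak, "The private classical capacity and quantum capacity of a quantum channel," *IEEE Trans. Inf. Theory*, vol. 51, no. 1, 2005.

[18] A. R. Calderbank and P. W. Shor, "Good quantum error-correcting codes exist," *Phys. Rev. A*, vol. 54, 1098, 1996; A. M. Steane, "Multiple-particle interference and quantum error correction," *Proc. R. Soc. A*, vol. 452, 1996.

[19] T. Ho et al., "A random linear network coding approach to multicast," *IEEE Trans. Inf. Theory*, vol. 52, no. 10, 2006.
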